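# How Many Draws Are Needed to Simulate a Maximum Entropy Density Exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum entropy (maxent) density can be simulated by reweighting draws from a reference distribution. This paper determines, up to subpolynomial factors, the worst-case number of draws needed when the reference is available only through its draws. There are $m$ moment conditions. The maxent log density relative to the reference is bounded in absolute value by a fixed known constant, and the leverage of the moment functions is bounded by a known $L\ge m$. We construct an exact sampler that uses $O(\min\{L,m\sqrt L\}\log^4L)$ draws on average. For suitable moment functions, every sampler with total variation error below a small multiple of $L^{-1/2}$ needs $\min\{L,m\sqrt L\}$ draws, up to an arbitrarily small power of $L$. Any fixed positive error is attainable with $O(m\log m)$ draws. Only draws are counted, not arithmetic operations.

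**Keywords** Entropy maximization, Moment conditions, Exact simulation, Bernoulli factory, Bias correction

**JEL Classification** C13, C15

## 1. INTRODUCTION

The maxent approach selects, among the distributions that satisfy given moment conditions, the one closest in cross entropy to a reference distribution. Kim and Lee (2012) compute it by simulation. They draw a sample from the reference, solve the sample version of the problem, and resample one draw with the resulting weights. They prove that the output distribution converges to the maxent distribution as the sample grows. This leaves open how many draws are needed when there are many moment conditions, and what it costs to remove the simulation error altogether.

Kim and Lee implement their method with a uniform reference, but it uses the reference only through its draws. This matters in applications. The reference may be a return distribution (Stutzer, 1996), the forecast distribution of a macroeconomic model (Robertson, Tallman and Whiteman, 2005), or a generative model (Smith, Diamant and Trippe, 2025). The Lagrange multiplier is then an implicit function of an unknown distribution, and no finite sample determines it.

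Exact simulation from unknown inputs is the subject of the literature on Bernoulli factories. On finite sample spaces, Keane and O'Brien (1994), Nacu and Peres (2005) and Paes Leme and Schneider (2022) give general existence theorems, which do not determine the cost in high dimension. Efficient methods are known for exponential weights that are explicit functions of unknown means (Dughmi *et al.*, 2017), for matching unknown marginals without an entropy criterion (Paes Leme and Niazadeh, 2026), and for prescribing the distribution of an attribute (Jiang *et al.*, 2026). For Lipschitz tilts of a Gaussian measure that can be evaluated pointwise, Vence-Nogueira (2026) shows that exact and approximate simulation have the same order of cost.

In this paper we show that the two costs differ for the maxent problem, and we find the exponent of the exact cost. Suppose that the maxent log density relative to the reference lies in $[-b,b]$ and that the leverage of the $m$ moment functions is at most $L$. Both bounds are known, and $b$ is fixed. Then any fixed accuracy costs $O(m\log m)$ draws, whereas the worst-case expected cost of one exact draw is

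$$\min\{L,\ m\sqrt L\}^{\,1+o(1)}\qquad(L\to\infty,\ 2\le m\le L). \tag{1}$$

Thus exactness is almost free when $L$ is of order $m$, and it can square the cost when $L$ is of order $m^2$. The upper bound in (1) holds for all moment functions. The lower bound holds for a particular family of them, even if a polynomially small error is allowed.

Our method rests on three facts: (1) If the draws in the sample problem receive suitable random *complex* weights, the solution is, up to a negligible error, the end point of a martingale that starts at the true multiplier. This needs only $O(L\log^3L)$ draws. (2) An acceptance decision based on this solution can usually be predicted from a smaller sample. (3) The remaining bias can be removed with at most one additional draw on average.

The first fact is the main one, since it works with a sample size almost linear in $m$ when $L$ is of order $m$. For comparison, the jackknife theory of Lin *et al.* (2024) for general estimating equations, under different assumptions, requires a sample size above $m^{3/2}$. Imaginary noise was used to remove measurement error bias by Stefanski (1989), and the moments of our weights are those of the formal singleton umbra of Di Nardo and Senato (2006). The second fact follows the series method of Devroye (1986). The third uses randomized truncation as in Rhee and Glynn (2015). The lower bound uses priors with matching moments, a device of Lepski, Nemirovski and Spokoiny (1999).

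Section 2 sets up the problem and studies the real and complex sample analogues. Section 3 constructs the exact sampler. Section 4 proves the lower bound, and Section 5 concludes.

## 2. THE MAX-ENT DENSITY AND ITS SAMPLE ANALOGUES

Let $c:\mathcal X\to\mathbb R^m$ be a known bounded measurable function and let $d\in\mathbb R^m$ be known. We count the normalization as a moment condition, so that $c_1\equiv1$ and $d_1=1$. We write $Q[f]=\int f\,dQ$. A prime denotes transposition without conjugation. For a reference distribution $Q$, suppose that $\lambda_Q$ solves

$$Q[e^{\lambda'c}c]=d. \tag{2}$$

Put $\theta_Q=\lambda_Q'c$. Then $P_Q^*=e^{\theta_Q}Q$ minimizes the cross entropy relative to $Q$ subject to $P[c]=d$ (Csiszár, 1975). Define

$$H_Q=P_Q^*[cc'],\qquad \ell_Q(x)=c(x)'H_Q^{-1}c(x),$$
$$\|\lambda\|_Q^2=\lambda'H_Q\lambda,\qquad \|\lambda\|_\infty=\sup_x|\lambda'c(x)|.$$

We call $\ell_Q$ the leverage. For $b>0$ and $L\ge2$, let $\mathcal Q(b,L)$ be the set of $Q$ for which (2) has a solution, $H_Q$ is nonsingular, and

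$$\|\lambda_Q\|_\infty\le b,\qquad \sup_x\ell_Q(x)\le L.$$

The solution is then unique by strict convexity. We assume that the class is not empty. Note that $\ell_Q\ge1$ and $P_Q^*[\ell_Q]=m$, so $L\ge m$. For power moments on an interval, with a reference density bounded below by a fixed multiple of the uniform density, expansion in Legendre polynomials allows $L=O(m^2)$.

A *sampler* is a randomized procedure that knows $c,d,b,L$, observes independent draws from $Q$, stops after $N$ of them, and returns a point $Y$. Its *error* is the supremum over $\mathcal Q(b,L)$ of the total variation distance between the law of $Y$ and $P_Q^*$. It is *exact* if the error is zero. In Sections 2 and 3, constants $C,C_0,C_1,\ldots$ depend only on $b$, and $C$ may change from line to line.

We begin with the ordinary sample analogue. Let $Q_n$ be the empirical measure of $n$ draws, and put

$$F_n(\lambda)=Q_n[e^{\lambda'c}]-\lambda'd,\qquad \mathcal K=\{\lambda:\|\lambda\|_\infty\le b+1\}.$$

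**Proposition 1.** *For $t>0$ let $\rho=(m\log 2n+t)/n$ and*

$$\mathcal C=\{\lambda\in\mathcal K:F_n(\lambda)\le\min_{\mathcal K}F_n+C_1\rho\}.$$

*For a suitable $C_1$ and every $Q\in\mathcal Q(b,L)$, with probability at least $1-e^{-t}$,*

$$\{\lambda\in\mathcal K:\|\lambda-\lambda_Q\|_Q^2\le\rho\}\subset\mathcal C\subset\{\lambda:\|\lambda-\lambda_Q\|_Q^2\le C\rho\}. \tag{3}$$

*Consequently, error $\eta\in(0,1)$ is attainable with $C\eta^{-2}m\log(2m/\eta)$ expected draws, whatever the value of $L$.*

*Proof.* Let $G_n(\lambda)=F_n(\lambda)-F_n(\lambda_Q)$ and $f=(\lambda-\lambda_Q)'c$. The mean of $G_n(\lambda)$ is $G(\lambda)=P_Q^*[e^f-1-f]$. On $\mathcal K$ it lies between two positive constant multiples of $\|\lambda-\lambda_Q\|_Q^2$.

The function $e^{\lambda'c}-e^{\theta_Q}$ is bounded by $C$, has variance at most $CG(\lambda)$, and is $C$-Lipschitz in $\lambda$ for $\|\cdot\|_\infty$. The function $G$ is also $C$-Lipschitz. Apply Bernstein's inequality on a $1/n$-net of $\mathcal K$ with at most $(Cn)^m$ points. With probability at least $1-e^{-t}$ we get

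$$|G_n-G|\le G/2+C\rho\quad\text{on }\mathcal K.$$

Then $-C\rho\le\min_{\mathcal K}G_n\le0$, and both inclusions follow.

Integrating over $t$, a minimizer $\tilde\lambda$ of $F_n$ on $\mathcal K$ satisfies $E\|\tilde\lambda-\lambda_Q\|_Q^2\le Cm\log(2n)/n$. Rejection sampling with weight $e^{\tilde\lambda'c}$ takes at most $C$ further draws on average. Given $\tilde\lambda$, its output is within $C\|\tilde\lambda-\lambda_Q\|_Q$ of $P_Q^*$ in total variation. □

We now introduce complex weights. Let $\xi=2e^{\mathrm i\omega}$, where $\omega$ has density $(1+\cos\omega)/2\pi$ on $[-\pi,\pi]$. Then $E\xi=1$ and $E\xi^j=0$ for $j\ge2$. Hence

$$Ef(\xi)=f(0)+\frac{df}{d\zeta}(0) \tag{4}$$

for every $f$ holomorphic on $\{|\zeta|<3\}$.

Let $n=\lceil C_0L\log^3L\rceil$ and let $N_0$ be Poisson with mean $n$. If $N_0<2n$, take draws $X_1,\ldots,X_{N_0}$ and independent copies $\xi_i$ of $\xi$, and consider

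$$\frac1n\sum_{i=1}^{N_0}\xi_i\,e^{\lambda'c(X_i)}c(X_i)=d,\qquad\lambda\in\mathbb C^m, \tag{5}$$

subject to $|\operatorname{Re}\lambda'c(X_i)|\le b+1$ and $|\operatorname{Im}\lambda'c(X_i)|\le1/2$ for all $i$. If there is exactly one such solution $\hat\lambda$, let $T(x)$ be $\operatorname{Re}\hat\lambda'c(x)$ truncated to $[-b-1,b+1]$. In all other cases let $T(x)=0$.

**Theorem 2.** *If $C_0$ is large enough, then for all $Q\in\mathcal Q(b,L)$ and all $x$,*

$$|ET(x)-\theta_Q(x)|\le CL^{-50},\qquad \Pr\Big(|T(x)-\theta_Q(x)|>\sqrt{\ell_Q(x)/L}\Big)\le CL^{-50}.$$

*Proof.* Put $z=H_Q^{-1/2}c$ and $w=e^{\theta_Q}$, so that $Q[wzz']=I$ and $|z|^2\le L$. Write $z_i,w_i$ for their values at $X_i$.

We use a constant $r\le1/200$, depending only on $b$, which is fixed in Step 4. Put $\kappa=\sqrt{n/L}$ and $\beta=e^{-\kappa r/2}$. By choosing $C_0$ after $r$, we can make $\kappa^2/\log^3n$ as large as we wish. In particular, we may assume $\beta\le n^{-200}$. An event is called negligible if its probability is at most $Cn^{-100}$.

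*Step 1: A path from the population problem to (5).* Let the pairs $(X_i,\xi_i)$ arrive at the times $t_i$ of a Poisson process of rate $n$ on $[0,1]$. Define

$$\nu_t=(1-t)Q+\frac1n\sum_{t_i\le t}\xi_i\delta_{X_i},\qquad \mu_t=Q+\frac2n\sum_{t_i\le t}\delta_{X_i}.$$

Then $|\nu_t|\le\mu_t$. Starting from $u_0=0$, we follow a solution $u_t\in\mathbb C^m$ of

$$\nu_t[we^{u'z}z]=Q[wz]. \tag{6}$$

At $t=1$ this is (5), with $\lambda=\lambda_Q+H_Q^{-1/2}u$. Call a solution $u$ at time $t$ *good* if:

- (a) $\|\nu_t[wzz']-I\|<r$, $\|\mu_t[wzz']\|<4$, and there have been fewer than $2n$ arrivals;
- (b) $|u'z_i|<4r$ whenever $t_i\le t$;
- (c) $Q[e^{\kappa|u'z|}]<1/\beta$.

Let $u$ be good and put $A_u=\{x:|u'z(x)|>r\}$. By (c),

$$Q[e^{|u'z|}1_{A_u}]\le e^{-(\kappa-1)r}/\beta\le2\beta. \tag{7}$$

The Jacobian of (6) is $J(v)=\nu_t[we^{v'z}zz']$. If $|v-u|\le r/\sqrt L$, then (a), (b) and (7) give

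$$\|J(v)-I\|\le r+\big\|\mu_t[w|e^{v'z}-1|zz']\big\|\le r+4(e^{5r}-1)+CL\beta\le\tfrac14. \tag{8}$$

Between arrivals the solution therefore continues according to

$$\dot u=J(u)^{-1}Q[we^{u'z}z]. \tag{9}$$

Suppose that a point $x\notin A_u$ arrives with weight $\zeta$, where $|\zeta|\le3$. The jump $\Delta$ of $u$ must solve

$$\nu_t[we^{(u+\Delta)'z}z]+\frac\zeta nw(x)e^{(u+\Delta)'z(x)}z(x)-Q[wz]=0, \tag{10}$$

where $u$ and $\nu_t$ are the values just before the arrival. Consider the map that sends $\Delta$ to $\Delta$ minus the left side of (10). On the ball $|\Delta|\le r/\sqrt L$ its Lipschitz constant is at most $1/4+CL/n\le1/2$. Its value at zero has norm at most $C\sqrt L/n\le r/(2\sqrt L)$. It thus has a unique fixed point $\Delta(x,\zeta)$ in the ball, which is holomorphic in $\zeta$ as a uniform limit of iterates. We have $\Delta(x,0)=0$, and by (4),

$$|\Delta(x,\zeta)|\le C\sqrt L/n,\qquad E\Delta(x,\xi)=-\frac1nJ(u)^{-1}w(x)e^{u'z(x)}z(x). \tag{11}$$

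If a point $x\in A_u$ arrives, we put $\Delta=0$ and stop. We also stop as soon as $u_t$ is not good. After stopping, $u_t$ is held constant.

By (11), the compensator of the jumps cancels (9), except for the integral over $A_u$. By (7),

$$u_t=M_t+R_t,\qquad |R_t|\le C\sqrt L\,\beta, \tag{12}$$

where the martingale $M_t$ is the compensated sum of the jumps.

*Step 2: The variance of a jump.* Fix a good state. Let $\Delta=\Delta(X,\xi)$ with $X\sim Q$, and let

$$s^2=\sup\{E|a'\Delta|^2:a\in\mathbb C^m,\ |a|=1\}.$$

For $X\notin A_u$, equation (10) can be written as

$$J(u)\Delta=-\frac\xi nw(X)e^{(u+\Delta)'z(X)}z(X)-\nu_t\big[we^{u'z}(e^{\Delta'z}-1-\Delta'z)z\big].$$

For a unit vector $a$, multiply by $\tilde a'$, where $\tilde a=J(u)^{-1}a$ and $|\tilde a|\le2$. Since $J(u)$ is symmetric, the left side becomes $a'\Delta$. The first term on the right has second moment at most $C/n^2$.

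For the second term put $\mu=w|e^{u'z}|\mu_t$. As in (8), $\|\mu[zz']\|\le5$. By the Cauchy–Schwarz inequality, the squared modulus of the second term is at most

$$\big(\mu[|\tilde a'z|\,|\Delta'z|^2]\big)^2\le\mu[|\Delta'z|^2]\;\mu[|\tilde a'z|^2|\Delta'z|^2]\le\frac{CL}{n^2}\,\mu[|\tilde a'z|^2|\Delta'z|^2].$$

The measure $\mu$ does not depend on the new arrival, and $E|\Delta'z(y)|^2\le Ls^2$ for each $y$. Hence $s^2\le C/n^2+C(L/n)^2s^2$, which gives $s^2\le C/n^2$.

It follows that, for $|a|\le\sqrt L$, the martingale $\kappa a'M_t$ has jumps and predictable quadratic variation bounded by $C$. Apply the exponential inequality for martingales with bounded jumps and Doob's inequality to its real and imaginary parts. Together with (12), they give

$$E\sup_{\tau\le t\le1}\exp\{\kappa|a'(u_t-u_\tau)|\}\le C. \tag{13}$$

Here $\tau\le1$ is any stopping time, and $a$ may depend on the history up to $\tau$.

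*Step 3: Stopping is negligible.* The process $\nu_t[wzz']-I$ is centered and has independent increments. Its jumps and its matrix variance have norm at most $CL/n$. The matrix Bernstein inequality (Tropp, 2012) and Etemadi's maximal inequality show that its norm reaches $r$ with probability at most $Cm\exp(-r^2\kappa^2/C)$. In the same way, and by the Poisson tail bound,

$$\Big\|\frac1n\sum_iw_iz_iz_i'-I\Big\|<\frac12,\qquad N_0<2n \tag{14}$$

outside a negligible event. So failure of (a) is negligible.

By (13), Fubini's theorem and Markov's inequality, (c) fails with probability at most $C\beta$. By (7), an arrival in $A_u$ stops the path with probability at most $2n\beta$. Every other arrival before stopping satisfies $|u_{t_i}'z_i|\le2r$. Applying (13) with $\tau=t_i$ and $a=z_i$ to the first $2n$ arrivals, we see that stopping through (b) has probability at most $Cn\beta$.

Thus, outside a negligible event, $u_1$ is good and gives a solution of (5) in the required region.

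*Step 4: Uniqueness.* Assume that $u_1$ is good and that (14) holds. Let $u_1+v$ give another solution in the region. By (8), $|v|>r/\sqrt L$. All the numbers $v'z_i$ lie in the rectangle

$$\mathcal R=\{\zeta:|\operatorname{Re}\zeta|\le2b+2,\ |\operatorname{Im}\zeta|\le1\},$$

so $|v|\le C$ by (14). Put

$$\Gamma(\zeta)=\bar\zeta(e^\zeta-1)=|\zeta|^2\int_0^1e^{s\zeta}ds.$$

On $\mathcal R$ we have $\operatorname{Re}\Gamma(\zeta)\ge c_0|\zeta|^2$ with $c_0=e^{-2b-2}\cos1$. We also have $|\Gamma(\zeta)-\Gamma(\tilde\zeta)|\le C(|\zeta|+|\tilde\zeta|)|\zeta-\tilde\zeta|$.

Subtracting the equations for the two solutions and multiplying by $\bar v'$ gives $\sum_i\xi_iw_ie^{u_1'z_i}\Gamma(v'z_i)=0$. Define

$$Z(v)=\frac1n\sum_i(\xi_i-1)w_i\Gamma(v'z_i).$$

By (b) and (14),

$$|Z(v)|\ge(c_0/2-Cr)|v|^2\ge c_0|v|^2/4, \tag{15}$$

where we now fix $r$ small enough for the last inequality.

To rule out (15), condition only on $N_0$ and the $X_i$, and assume (14). On the set $\{v:|v|\le\rho,\text{ all }v'z_i\in\mathcal R\}$, Hoeffding's inequality shows that $Z$ has sub-Gaussian increments with respect to

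$$C\rho\,n^{-1/2}\max_i|(v-\tilde v)'z_i|.$$

In the norm $\max_i|v'z_i|$, the logarithm of the covering number of this set at radius $\epsilon\rho\sqrt L$, for $0<\epsilon\le1$, is at most

$$C\min\{\epsilon^{-2}\log n,\ m\log(3/\epsilon)\}.$$

The first bound is the dual Sudakov inequality, since a standard Gaussian vector has expected norm at most $C\sqrt{L\log n}$. The second is the volume bound. We apply Dudley's inequality in its tail form, splitting the entropy integral at $\epsilon=m^{-1/2}$ (see Ledoux and Talagrand, 1991, for these inequalities). With probability at least $1-Cn^{-101}$, on this set,

$$\sup|Z(v)|\le C\rho^2\kappa^{-1}\log^{3/2}n.$$

Use this for the $O(\log n)$ dyadic values of $\rho$ between $r/\sqrt L$ and $2C$. For large $C_0$ it contradicts (15). So a second solution is a negligible event.

*Step 5: The two bounds.* By (13) with $a=\sqrt L\,z(x)/|z(x)|$, we have $|u_1'z(x)|\le\sqrt{\ell_Q(x)/L}\le1$ outside a negligible event. By Steps 3 and 4, outside a negligible event $\mathcal N$ we also have

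$$T(x)=\theta_Q(x)+\operatorname{Re}u_1'z(x).$$

This proves the second bound. By (12), (13) and the Cauchy–Schwarz inequality,

$$|ET(x)-\theta_Q(x)|\le|Eu_1'z(x)|+E\big[(C+|u_1'z(x)|)1_{\mathcal N}\big]\le CL\beta+Cn^{-50}.$$

This proves the first. □

## 3. A METHOD FOR SIMULATING MAXENT DENSITIES EXACTLY

We first reduce the number of draws. Comparing $T(x)$ with a uniform random number preserves its mean, and the outcome of the comparison can often be predicted without computing $T(x)$.

**Proposition 3.** *For each $x$ there is a randomized statistic $B(x)\in\{-b-1,b+1\}$ that uses at most $CL\log^3L$ draws and has the following properties for every $Q\in\mathcal Q(b,L)$. Its bias satisfies $|EB(x)-\theta_Q(x)|\le CL^{-50}$, and its expected number of draws is at most $C\sqrt{mL\,\ell_Q(x)}\,\log^4L$.*

*Proof.* Draw $U$ uniformly from $[-b-1,b+1]$. For $j=0,\ldots,j^*=\lfloor\log_2L\rfloor$ in turn, form the set $\mathcal C_j$ of Proposition 1 from $2^j$ fresh draws, with $t=51\log L$. Let $I_j$ be the interval $\{\lambda'c(x):\lambda\in\mathcal C_j\}$. If $U$ lies below $I_j$, stop and return $b+1$. If it lies above $I_j$, stop and return $-b-1$. If $U$ lies in every $I_j$, compute $T(x)$ and return

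$$B^*=(b+1)\operatorname{sign}(T(x)-U).$$

The ball $\|\lambda-\lambda_Q\|_Q^2\le1/L$ is contained in $\mathcal K$, and $\rho\ge1/L$ at each stage. By (3) and Theorem 2, with probability at least $1-CL^{-50}$, every $I_j$ contains $T(x)$ and has length at most $C(2^{-j}m\,\ell_Q(x)\log L)^{1/2}$. On this event $B(x)=B^*$. Since $EB^*=ET(x)$, the bias bound follows.

The probability of continuing beyond stage $j$ is at most $C(2^{-j}m\,\ell_Q(x)\log L)^{1/2}$. The next step costs $2^{j+1}$ draws if $j<j^*$, and at most $CL\log^3L$ draws if $j=j^*$. Summing over $j$ gives the bound on the cost. □

To remove the remaining bias we need two general facts. The first says that a polynomial functional which is small for *every* distribution has a small unbiased estimator.

**Proposition 4.** *Let $k\ge2$, and let $f$ be a bounded function with $|E_Qf(X_1,\ldots,X_k)|\le\eta$ for every distribution $Q$. Then the U-statistic with kernel $f$ on $k^4$ points is bounded in absolute value by $8\eta$.*

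*Proof.* Fix $K=k^4$ points. Select $k$ indices successively. After $j$ selections, an index that has been selected $i$ times is given probability $(1+si)/(K+sj)$. Let $e(s)$ be the expectation of $f$ at the selected points.

For $s\ge0$ this Pólya scheme is a mixture of independent sampling schemes, so $|e(s)|\le\eta$. For $s=-1$ it is sampling without replacement, so $e(-1)$ is the U-statistic. The function

$$p(s)=e(s)\prod_{j<k}(1+sj/K)$$

is a polynomial of degree less than $k$, and $|p|\le e^{1/2}\eta$ on $[0,k^2]$. Chebyshev's bound for a polynomial outside an interval gives

$$|p(-1)|\le e^{1/2}\eta\cosh\big(k\operatorname{arcosh}(1+2/k^2)\big)\le e^{1/2}\eta\cosh2.$$

Finally, $\prod_{j<k}(1-j/K)\ge7/8$. □

The second fact is a version of known results on smooth Bernoulli factories (Holtz, Nazarov and Peres, 2011). We include a short proof.

**Proposition 5.** *Let $h$ be infinitely differentiable on a compact interval $I$, and let $\eta>0$. From independent copies of any $I$-valued variable $W$ one can form an unbiased estimator of $h(EW)$ that always lies within $\eta$ of $h(I)$. The number of copies is independent of their values, and its eighth moment is bounded in terms of $h$, $I$ and $\eta$.*

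*Proof.* By Jackson's theorem there are polynomials $p_j$ of degree at most $2^j$ with $\sup_I|h-p_j|=O(2^{-80j})$. By Proposition 4, $(p_{j+1}-p_j)(EW)$ has an unbiased estimator of size $O(2^{-80j})$ that uses $2^{4j+4}$ copies.

Select $j\ge j_0$ with probability $2^{-40j}$ and divide the corresponding estimator by this probability. With the remaining probability use zero. For large $j_0$, both the result and $\sup_I|h-p_{j_0}|$ are at most $\eta/3$ in absolute value. Add the U-statistic for $p_{j_0}(EW)$ from a sample of fixed size. If that size is large, this statistic is always within $\eta/3$ of $p_{j_0}$ evaluated at the sample mean. □

The bias of $B(x)$ is known to be small only on a restricted class, whereas Proposition 4 requires a bound for all distributions. We bridge this gap with a cutoff that itself has an unbiased estimator.

**Proposition 6.** *Let $B(x)$ be the statistic of Proposition 3 for the parameters $(b+1,3L)$. There is a statistic $D(x)$, bounded by $C$ and using at most one draw on average, such that*

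$$E[B(x)+D(x)]=\theta_Q(x)\quad\text{for all }Q\in\mathcal Q(b,L).$$

*Proof.* In this proof $Q$ is an arbitrary distribution unless stated otherwise. Put $\epsilon=10^{-3}$ and $n_1=\lceil C_2L^2\rceil$, with $C_2$ large.

*Step 1: Pilots.* A *pilot* is a pair $(\lambda,H)$ with $H$ positive definite, $\|\lambda\|_\infty\le b+1/2$ and $\sup c'H^{-1}c\le2L$. For a pilot define $w=e^{\lambda'c}$, $y=(2LH)^{-1/2}c$ and $\bar y=(2LH)^{-1/2}d$. Then $|y|\le1$. Also $|\bar y|\le1$, because $d$ is an average of values of $c$. Let

$$V=\big(2L(wy-\bar y),\ 2Lwyy'-I\big),\qquad (a,A)=Q[V].$$

We give such pairs the norm $\max\{|a|,\|A\|\}$ and put $\delta=\|Q[V]\|$. This norm is dominated by the Euclidean norm of all the entries, which for $V$ is at most $CL$.

The vector $\lambda+(2LH)^{-1/2}u$ solves (2) if and only if

$$u=\Phi(u):=-a-Au-\sum_{k\ge2}\frac{2L}{k!}Q[w(u'y)^ky]. \tag{16}$$

The $k$th term of the series has norm at most $(1+\delta)|u|^k/k!$. If $\delta\le1/10$, then $\Phi$ maps the ball $|u|\le2\delta$ into itself. By Brouwer's theorem, (2) then has a solution with $|u|\le2\delta$, and

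$$\|\lambda_Q-\lambda\|_\infty\le2\delta,\qquad e^{-2\delta}(1-\delta)H\preceq H_Q\preceq e^{2\delta}(1+\delta)H. \tag{17}$$

We obtain a random candidate for a pilot by solving (2) for the empirical measure $\hat Q$ of $n_1$ draws and taking $(\lambda_{\hat Q},H_{\hat Q})$. We claim that, for $Q\in\mathcal Q(b,L)$,

$$\Pr(\text{the candidate exists, is a pilot, and has }\delta\le\epsilon/2)\ge1/2. \tag{18}$$

To see this, apply the preceding argument to $\hat Q$ with the pilot $(\lambda_Q,H_Q)$. The corresponding quantity $\hat\delta$ satisfies $E\hat\delta^2\le CL^2/n_1$. When $\hat\delta$ is small, (17) shows that the candidate is a pilot and that its matrix $A$ under $Q$ has norm $O(\hat\delta)$. Its vector $a$ under $Q$ is

$$H_{\hat Q}^{-1/2}H_Q^{1/2}\cdot2L\,Q[w(e^{u'y}-1)y],$$

where $w,y$ belong to $(\lambda_Q,H_Q)$ and $|u|\le2\hat\delta$. This is also $O(\hat\delta)$. So (18) holds for large $C_2$.

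*Step 2: A stopped sample.* Fix a pilot and let $S_j=\sum_{i\le j}V(X_i)$. Let $\tau$ be the first $j\le n_1$ with $\|S_j\|>\epsilon n_1$, or $n_1$ if there is none. Put $q=E\tau/n_1$. We always have $\|S_\tau\|\le2\epsilon n_1$. Wald's identity and Kolmogorov's maximal inequality give, respectively,

$$q\delta\le2\epsilon,\qquad\text{and}\qquad q\ge1/2\ \text{ if }\ \delta\le\epsilon/2. \tag{19}$$

In particular, $q\ge1/4$ implies $Q\in\mathcal Q(b+1,3L)$, by (17).

Fix a smooth $h:[-1,2]\to[0,5]$ with $h(s)=1/s$ for $s\ge1/4$. Applied to copies of $\tau/n_1$, Proposition 5 gives an unbiased estimator $G$ of $h(q)$ with $|G|\le6$. From an independent stopped sample form the signed measure

$$\nu=\frac G{n_1}\sum_{i\le\tau}\delta_{X_i},\qquad(\hat a,\hat A)=\nu[V].$$

For every $Q$ we have $\|(\hat a,\hat A)\|\le12\epsilon$ and $\big\|2L|\nu|[wyy']\big\|\le7$. If $q\ge1/4$, then $E\nu=Q$ by Wald's identity.

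*Step 3: An unbiased solution of (16).* Define a random vector $U$ recursively. Select $k\ge0$ with probability $p_k=2\cdot3^{-k-1}$. Generate $\nu$ and $k$ copies $U_1,\ldots,U_k$ of $U$, all independent, and set

$$U=-\frac1{p_k}\times\begin{cases}\hat a,&k=0,\\ \hat AU_1,&k=1,\\ (2L/k!)\,\nu\big[wy\prod_{i\le k}U_i'y\big],&k\ge2.\end{cases}$$

The recursion is a branching process with geometric offspring of mean $1/2$, so its total size has all moments. Induction from the leaves gives $|U|\le1/50$. Indeed, the three cases are bounded by $18\epsilon$, $54\epsilon/50$ and $10.5\,(3/50)^k/k!$.

If $q\ge1/4$, independence gives $EU=\Phi(EU)$. By uniqueness of the solution of (2),

$$\lambda'c(x)+EU'y(x)=\theta_Q(x). \tag{20}$$

*Step 4: The cutoff.* Fix a smooth $\phi:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,1]$. Generate a candidate. If it does not exist or is not a pilot, set $W_0=W_1=0$. Otherwise let $W_0\in[-1,2]$ be an unbiased estimator of $\phi(q)$ from Proposition 5, and put

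$$W_1=W_0\big(\lambda'c(x)+U'y(x)-B(x)\big).$$

Here $W_0$, $U$ and $B(x)$ are independent given the pilot.

Let $\chi=EW_0\in[0,1]$. Multiply $W_1$ by an independent bounded unbiased estimator of $h(\chi)$, formed from copies of $W_0$. Call the product $W$, and put $R(Q)=EW$. If $\chi=0$, then $R(Q)=0$. If $\chi>0$, then some pilot has $q>1/4$, so $Q\in\mathcal Q(b+1,3L)$, and (20) gives

$$R(Q)=\chi h(\chi)\big(\theta_Q(x)-EB(x)\big).$$

Hence $|R(Q)|\le CL^{-50}$ for *all* $Q$. For $Q\in\mathcal Q(b,L)$, (18) and (19) give $\chi\ge1/2$, so that $R(Q)=\theta_Q(x)-EB(x)$.

Moreover, $|W|\le C$. The construction uses blocks of at most $CL^2$ draws, and the number of blocks has a bounded eighth moment. Thus the total number $N_1$ of draws satisfies $EN_1^8\le K^8$ for all $Q$, where $K=\lceil CL^2\rceil\ge2$.

*Step 5: Making the correction rare.* Let $k_j=2^jK^4$ and $R_j(Q)=E[W1_{\{N_1\le k_j\}}]$ for $j\ge0$, and let $R_{-1}=0$. Each $R_j(Q)$ is the expectation of a bounded function of $k_j$ draws. For all $Q$,

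$$|R-R_j|\le C(K/k_j)^8\le Ck_j^{-6},\qquad |R|\le Ck_0^{-6}.$$

By Proposition 4, $R_j-R_{j-1}$ has an unbiased estimator $D_j$ that uses $k_j^4$ draws and satisfies $|D_j|\le Ck_j^{-6}$. With probability $k_j^{-5}$ let $D(x)=k_j^5D_j$, and with the remaining probability let $D(x)=0$. Then $|D(x)|\le C$ and $ED(x)=R(Q)$. The expected number of draws is $\sum_jk_j^{-1}\le1$. □

We can now state the sampler. Let $I$ be a compact interval, depending only on $b$, that contains $[-b,b]$ and all values of $B(x)+D(x)$. Fix a smooth $f:I\to(0,1)$ with $f(s)=e^{s-b}/2$ on $[-b,b]$.

**Algorithm 1.** *Repeat the following steps, with fresh draws each time, until a point is returned.*

1. *Draw $X\sim Q$.*
2. *Apply Proposition 5 to independent copies of $B(X)+D(X)$, with $X$ held fixed, to obtain an unbiased estimator $\hat f\in[0,1]$ of $f(\theta_Q(X))$.*
3. *With probability $\hat f$, return $Y=X$.*

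**Theorem 7.** *For all $c,d$ as above and every $Q\in\mathcal Q(b,L)$, the output of Algorithm 1 has distribution exactly $P_Q^*$, and*

$$EN\le C\min\{L,\ m\sqrt L\}\log^4L,$$

*where $C$ depends only on $b$.*

*Proof.* A round returns a point in a set $S$ with probability

$$Q[1_Sf(\theta_Q)]=\tfrac12e^{-b}P_Q^*(S).$$

The rounds are independent, so $Y\sim P_Q^*$ and the expected number of rounds is $2e^b$. By Propositions 3, 5 and 6, a round uses on average at most

$$C\min\big\{L,\ \sqrt{mL}\;Q[\ell_Q^{1/2}]\big\}\log^4L$$

draws. Since $Q[\ell_Q]\le e^bP_Q^*[\ell_Q]=e^bm$, Wald's identity gives the result. □

## 4. A LOWER BOUND FOR ALL SAMPLERS

This section shows that the rate in Theorem 7 cannot be improved by any power of $L$. In the example below, rare outliers affect the multiplier nonlinearly. A sampler that has seen each outlier only a few times cannot account for this effect, and the effects of different outliers add up at the ordinary points.

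**Theorem 8.** *For every $b>0$ and $\varepsilon\in(0,1)$ there are $c_*>0$ and $L_0$ with the following property. If $L\ge L_0$ and $2\le m\le L$, there is a problem $(\mathcal X,c,d)$ with at most $m$ moment conditions such that every sampler with error at most $c_*L^{-1/2}$ satisfies*

$$\sup_{Q\in\mathcal Q(b,L)}EN\ge c_*\min\{L,\ m\sqrt L\}\,L^{-\varepsilon}.$$

*In particular, this holds for every exact sampler.*

*Proof.* We may assume $b\le1$, since the class increases with $b$.

*Step 1: A prior.* Let

$$\psi(v)=\frac{v+2\sinh v}{2\cosh v}.$$

This function is odd, analytic and bounded on $\mathbb R$, and its derivative is at least one on $[-1/2,1/2]$. Its local inverse $g$ is therefore odd and 1-Lipschitz on $[-1/2,1/2]$. It does not agree with a polynomial $p$ on $[-b/4,b/4]$. Otherwise $\psi(p(s))=s$ would hold on all of $\mathbb R$, contrary to the boundedness of $\psi$.

Let $D=\lceil1/\varepsilon\rceil$. By the Hahn–Banach theorem and the Jordan decomposition, there are two probability measures on $[-b/4,b/4]$ that have the same first $D$ moments, the first of which gives $g$ a larger mean. Average the first with the reflection of the second. The resulting measure $\pi$ has vanishing odd moments up to order $D$, and

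$$\gamma:=\int g\,d\pi\in(0,b/4].$$

*Step 2: The problem.* Put $M=\sqrt{L/(4e)}$. We take $L_0$ so large that $M\ge112/\gamma$. Let $k$ be the largest power of two not exceeding $\min\{m-1,\ M\sqrt\gamma/2\}$. Let $\mathcal H\subset\{-1,1\}^k$ consist of the rows of a $k\times k$ Hadamard matrix and their negatives. The uniform distribution on these $2k$ points is symmetric and has identity covariance. With $e_j$ the unit vectors of $\mathbb R^k$, define

$$\mathcal X=\mathcal H\cup\{\pm Me_j:j\le k\},\qquad c(x)=(1,x')',\qquad d=(1,0,\ldots,0)'.$$

For $s\in[-b/4,b/4]^k$, let $Q_s$ put mass $(1\pm s_j)/M^2$ at $\pm Me_j$ and spread the remaining mass $1-2k/M^2$ uniformly over $\mathcal H$.

Write $\theta_{Q_s}(x)=\lambda_0+v'x/M$. The moment condition for $x_j$ is

$$\Big(1-\frac{2k}{M^2}\Big)M\,E_{\mathcal H}\big[x_j\sinh(v'x/M)\big]+2\sinh v_j+2s_j\cosh v_j=0.$$

On the cube $\max_j|v_j|\le b/2$ we have $E_{\mathcal H}|v'x/M|^3\le k^2/M^3$. So the first term equals $v_j+r_j(v)$, where $|r_j(v)|\le2k^2/M^2\le\gamma/2$. The moment conditions therefore hold if

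$$v_j=-g\Big(s_j+\frac{r_j(v)}{2\cosh v_j}\Big),\qquad j=1,\ldots,k.$$

The right side maps the cube continuously into itself. Hence the solution lies in the cube and satisfies

$$|v_j+g(s_j)|\le\gamma/4. \tag{21}$$

It follows that $|v'x/M|\le b/2$ on $\mathcal X$, and so $|\theta_{Q_s}|\le b$. The points of $\mathcal H$ alone give $H_{Q_s}\succeq I/(2e)$, and $|c|^2\le2M^2$. Thus $Q_s\in\mathcal Q(b,L)$. Since $e^{-\lambda_0}\ge1-2k/M^2$, we also have

$$P^*_{Q_s}(\{x\})\le\frac{e^{v'x/M}}{2k}\quad(x\in\mathcal H),\qquad P^*_{Q_s}(\mathcal X\setminus\mathcal H)\le\frac{6k}{M^2}. \tag{22}$$

*Step 3: One prior for each output.* For $x\in\mathcal H$, let $\Pi_x$ be the law of the whole experiment when $s_j=x_jt_j$ and the $t_j$ are independent with law $\pi$. By (21), $v'x\le-\sum_jg(t_j)+k\gamma/4$. Hence, under $\Pi_x$,

$$Ee^{v'x/M}\le e^{k\gamma/(4M)}\Big(1-\frac\gamma M+\frac1{M^2}\Big)^k\le e^{-k\gamma/(2M)}\le1-\frac{k\gamma}{4M}.$$

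For a sampler with error at most $\eta$, (22) gives

$$\Pi_x(Y=x)\le\frac1{2k}\Big(1-\frac{k\gamma}{4M}\Big)+\eta. \tag{23}$$

Let $n=\lfloor M^{2-2\varepsilon}/2\rfloor$. Let $\mathcal G$ be the event that no pair $\{\pm Me_j\}$ receives more than $D$ of the first $n$ draws. For every $s$,

$$\Pr(\mathcal G^c)\le k(2n/M^2)^{D+1}\le k/M^2.$$

The likelihood of any sequence in $\mathcal G$ is a polynomial of degree at most $D$ in each $s_j$. By the choice of $\pi$, its probability under $\Pi_x$ does not depend on $x$. Fix $x_0\in\mathcal H$. Then, for every $x\in\mathcal H$,

$$\Pi_{x_0}(\mathcal G,\ N\le n,\ Y=x)=\Pi_x(\mathcal G,\ N\le n,\ Y=x)\le\Pi_x(Y=x).$$

Sum over $x$ using (23), and add the probabilities of $\mathcal G^c$ and of $Y\notin\mathcal H$. We obtain

$$\Pi_{x_0}(N\le n)\le1-\frac{k\gamma}{4M}+\frac{7k}{M^2}+3k\eta.$$

If $\eta\le\gamma/(48M)$, this gives $\Pi_{x_0}(N>n)\ge k\gamma/(8M)$. Therefore, for some $s$,

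$$E_{Q_s}N\ge(n+1)\frac{k\gamma}{8M}\ge\frac\gamma{16}\,kM^{1-2\varepsilon}.$$

The definitions of $k$ and $M$ now give the result. □

Since $\min\{L,m\sqrt L\}\ge\sqrt L$, Theorems 7 and 8 together prove (1).

## 5. CONCLUSION

With a fixed known bound on the log density and a known leverage bound $L$, one exact draw from a maxent distribution with $m$ moment conditions costs $\min\{L,m\sqrt L\}^{1+o(1)}$ reference draws in the worst case. An error of $L^{-1}$ has the same exponent of cost as no error, while any fixed error costs only $O(m\log m)$ draws. The upper bound comes from the sample problem of Kim and Lee (2012), solved with complex weights and a Poisson sample size.

Three questions remain open. We have not determined the dependence on $b$, which matters for extreme moment conditions. The lower bound concerns the worst moment functions, and particular families such as power moments may be cheaper. Finally, we do not know whether the same number of draws can be achieved in polynomial expected computing time.
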